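# ON NEWTON-LIKE METHODS WITH PARTIALLY REFRESHED DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For an equation $Fx=0$ in Banach spaces, F.-A. Potra [8] investigated the procedures

$$Fx_n+A_n(x_{n+1}-x_n)=0,\qquad n=0,1,2,\dots, \tag{1}$$

where $A_n$ is the value of an approximation $\delta F$ of $F'$ at two freely chosen iterates already computed. Newton's method, the secant method and their multi-step variants are of this type. His Theorem 3.1 gives convergence under the condition

$$ac+2\sqrt{ab}\le 1. \tag{2}$$

Here $a$ measures the accuracy of $\delta F$, $b$ bounds the first step, and $c$ bounds the distance between the two starting points. For $c=0$ this is Kantorovich's condition $h:=2ab\le 1/2$.

In terms of $a,b,c$ alone, (2) cannot be relaxed, since a root need not exist without it. Later work has sharpened the error bounds [9] or introduced additional Lipschitz constants [1], [2]. We keep the three constants and enlarge the class of procedures.

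In [8] the whole operator $A_n$ must be renewed at once. We allow its parts to have different ages. Examples are the cyclic renewal of columns (cf. [7]) and the updates

$$A_n=A_{n-1}+(B_n-A_{n-1})P_n,\qquad B_n\in\{F'(x_n),\ \delta F(x_n,x_{n-1})\}, \tag{3}$$

where $P_n$ is an orthogonal projection. Broyden's method and its greedy and random variants [10] have the form (3).

The general theory of J. E. Dennis [4] (see also [6]) admits such operators, but at a loss. For $c=0$, a direct application requires $h\le1/4$ for columns of different ages and $h\le 1/6$ for (3). The theorem in [5] on Broyden's method requires $h\le1/8$. The results of [10] presuppose a root and a starting point near it.

In the first part of the paper we prove that, under Potra's hypotheses, **condition (2) remains sufficient when every column has its own arbitrary schedule**, provided the domain carries an $\ell^1$ norm. With an $\ell^1$ norm on the range, the equations may be linearized at different times. With $\ell^1$ norms on both sides, each matrix entry may have its own age. The assertion about columns is false in $\ell^p$ for every $p>1$.

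In the second part we work in Hilbert spaces, with $F$ differentiable on a ball of twice Potra's radius. Suppose that (2) is strict and that one uniformly random column is renewed per step in Euclidean $\mathbb R^N$. We obtain convergence with probability at least $1-C/N$, where $C$ depends only on $ab$ and $ac$. For arbitrary projections in (3), and $ac<1$, we locate the threshold to about one per cent. Convergence is guaranteed if $(1-ac)^2-4ab\ge0.4489$, and it can fail whenever $(1-ac)^2-4ab<4/9$. For $c=0$ the best bound on $h$ for this class therefore lies between $0.27555$ and $5/18=0.27777\ldots$

## 2. Notation

All spaces are real and all norms are written $|\cdot|$. The closed ball with center $x$ and radius $r$ is $U(x,r)$. An $\ell^1$-sum of spaces is their product normed by the sum of the norms.

Let $X,Y$ be Banach spaces and let $D\subset X$ be convex. Let $F:D\to Y$ be Fréchet differentiable on the interior $D^\circ$, and let $D_c$ be the set of its points of continuity. We are given points $x_0,x_{-1}\in D^\circ$ and a mapping $\delta F:D^\circ\times D^\circ\to B(X,Y)$. The operator $A_0$ is $\delta F(x_0,x_{-1})$ or $\delta F(x_{-1},x_0)$.

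Hypothesis (H), with constants $a,b>0$ and $c\ge0$, requires that $A_0$ have a bounded inverse $T_0$ and that

$$|T_0|\le1,\qquad |x_0-x_{-1}|\le c,\qquad |T_0Fx_0|\le b,$$
$$|\delta F(x,y)-F'(z)|\le a(|x-z|+|y-z|),\qquad x,y,z\in D^\circ .$$

The hypotheses (8)–(10) of [8] are exactly (H) for the norm $y\mapsto|T_0y|$ on $Y$.

It follows from (H) that $\delta F(x,x)=F'(x)$, that $F'$ is $2a$-Lipschitz, and that $|A_0-F'(x_0)|\le ac$. Moreover

$$|Fy-Fx-F'(x)(y-x)|\le a|y-x|^2,\qquad x\in D^\circ,\ y\in D_c. \tag{4}$$

Conversely, if $F'$ is $2a$-Lipschitz, its mean over the segment $[x,y]$ satisfies the inequality required of $\delta F(x,y)$.

We put $x_1=x_0-T_0Fx_0$, $s_n=x_{n+1}-x_n$, and

$$\Delta=(1-ac)^2-4ab,\qquad r_1=\frac{1-ac-2ab-\sqrt\Delta}{2a}\quad(\text{when (2) holds}),$$
$$\sigma_n=\sum_{k=1}^{n-1}|s_k|,\qquad L_n=ac+2a(b+\sigma_n),\qquad n\ge1 .$$

The set $\mathcal W_n$ consists of $A_0$ and all $\delta F(x_i,x_j)$ with $0\le i,j\le n$. Its subset $\mathcal C_n=\{W_0,\dots,W_{2n+1}\}$ is given by

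$$W_0=A_0,\qquad W_{2k+1}=F'(x_k),\qquad W_{2k+2}=\delta F(x_{k+1},x_k).$$

## 3. Semi-local convergence

**3.1. Theorem.** *Assume (H), and let $\kappa\ge1$ satisfy*

$$\kappa a(c+2b)+2a\sqrt{\kappa b(b+c)}\le1. \tag{5}$$

*Let $r$ be the least root of*

$$f(t)=ab(b+c)-[1-\kappa a(c+2b)]\,t+\kappa at^2,$$

*and suppose that $U(x_1,r)\subset D_c$. At each step $n\ge1$ let $A_n\in B(X,Y)$ and $g_n\in Y$ be chosen in any way such that*

$$|(A_n-A_0)v|+|(A_n-F'(x_n))v|\le\kappa L_n|v|,\qquad v\in X, \tag{6}$$
$$|g_n|+|Fx_n-g_n|\le|Fx_n|. \tag{7}$$

*Then the procedure*

$$g_n+A_n(x_{n+1}-x_n)=0,\qquad n\ge1, \tag{8}$$

*is well defined, $\sum_{n\ge1}|s_n|\le r$, $g_n\to0$, and $x_n$ converges to a point $x^*\in U(x_1,r)$. If $g_n=Fx_n$ infinitely often, then $Fx^*=0$.*

*Whenever $Fx^*=0$, the errors $e_n=|x_n-x^*|$, $n\ge1$, satisfy*

$$e_n\le u_n-\bigl(u_n^2-|Fx_n|/a\bigr)^{1/2},\qquad u_n=\frac{1-ac}{2a}-|x_n-x_0|, \tag{9}$$

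*and, at the steps with $g_n=Fx_n$,*

$$|s_n|\le e_n+|A_n^{-1}|\bigl(|A_n-F'(x_n)|+ae_n\bigr)e_n. \tag{10}$$

*For $\kappa=1$, condition (5) is equivalent to (2), and $r=r_1$.*

*Proof.* By (5), $f$ has positive roots, and $f>0$, $f'<0$ on $[0,r)$. We prove by induction that

$$\sigma_n<r,\qquad |Fx_n|\le f(\sigma_n). \tag{11}$$

The first inequality implies $x_n\in D^\circ$. For $n=1$, (4) gives

$$|Fx_1|\le|(F'(x_0)-A_0)s_0|+a|s_0|^2\le abc+ab^2=f(0).$$

Assume (11) for some $n$. By (6), $|A_n-A_0|\le\kappa L_n=1+f'(\sigma_n)<1$. As $|T_0|\le1$, the operator $A_n$ is invertible, and

$$|s_n|\le|A_0s_n|\le|g_n|+|(A_n-A_0)s_n|. \tag{12}$$

Consequently $|s_n|\le f(\sigma_n)/|f'(\sigma_n)|<r-\sigma_n$, by the strict convexity of $f$. Thus $\sigma_{n+1}<r$. From (4) and (8),

$$|Fx_{n+1}|\le|Fx_n-g_n|+|(A_n-F'(x_n))s_n|+a|s_n|^2. \tag{13}$$

We add (12) and (13) before estimating their terms. Then (6) and (7) yield

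$$|Fx_{n+1}|\le f(\sigma_n)+f'(\sigma_n)|s_n|+a|s_n|^2\le f(\sigma_{n+1}).$$

This proves (11), and hence the convergence of $x_n$. Furthermore $|g_n|\le(|A_0|+1)|s_n|\to0$, and $Fx_n\to Fx^*$ because $x^*\in D_c$. So $Fx^*=0$ if $g_n=Fx_n$ infinitely often.

Suppose now that $Fx^*=0$. By (4),

$$e_n\le|A_0(x_n-x^*)|\le|Fx_n|+(ac+2a|x_n-x_0|)e_n+ae_n^2,$$

that is, $(u_n-e_n)^2\ge u_n^2-|Fx_n|/a$. We also have

$$2au_n\ge1-L_n\ge|f'(\sigma_n)|\ge2\kappa a(r-\sigma_n)\ge2ae_n$$

and $|Fx_n|\le f(\sigma_n)\le f'(\sigma_n)^2/(4\kappa a)\le au_n^2$. These three inequalities give (9). If $g_n=Fx_n$, then

$$s_n=x^*-x_n+A_n^{-1}\bigl[Fx^*-Fx_n-A_n(x^*-x_n)\bigr],$$

and (10) follows from (4).

Finally, for $\kappa=1$ the discriminant of $f$ is $\Delta$. Both (5) and (2) then amount to $ac\le1$ and $\Delta\ge0$, and $r=r_1$. ∎

If the two terms of (6) are replaced by operator norms, one obtains a bounded deterioration condition of the kind introduced by Dennis [4]. However, when some columns of $A_n$ are old and others new, both operator norms can equal $L_n$. The norm condition then needs $\kappa=2$. The two norms are attained on different vectors, and the next result takes advantage of this.

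**3.2. Corollary.** *Assume (H), (2) and $U(x_1,r_1)\subset D_c$. In each of the following cases, (8) is well defined and converges to a root $x^*\in U(x_1,r_1)$, with the estimates of Theorem 3.1.*

*(i) $X$ is the $\ell^1$-sum of Banach spaces $X_1,\dots,X_N$. On each $X_j$ the operator $A_n$ agrees with some member of $\mathcal W_n$, and $g_n=Fx_n$.*

*(ii) $Y$ is the $\ell^1$-sum of Banach spaces $Y_1,\dots,Y_N$. Each block row of $A_n$ is taken from some member of $\mathcal C_n$. The vector $g_n$ retains some components of $Fx_n$ and has zeros elsewhere, and every component is retained infinitely often.*

*(iii) $X=Y=\mathbb R^N$ with the $\ell^1$ norm. Each entry of $A_n$ is taken from some member of $\mathcal C_n$, and $g_n$ is as in (ii).*

*The members may be chosen separately for every block or entry and every $n$.*

*Proof.* We verify (6) with $\kappa=1$. For $0\le i\le n$ we have $|x_i-x_0|+|x_i-x_n|\le b+\sigma_n$. Applying (H) with $z=x_0$ and with $z=x_n$, we obtain

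$$|W-A_0|+|W-F'(x_n)|\le L_n,\qquad W\in\mathcal W_n .$$

In case (i), apply this to each component of $v$ and add.

For the other cases put $E_k=W_k-W_{k-1}$. By (H), $\sum_{k=1}^{2n+1}|E_k|\le L_n$. Let $E_k'$ retain those rows, or entries, of $E_k$ for which $A_n$ uses a $W_j$ with $j\ge k$, and let $E_k''=E_k-E_k'$. Then

$$A_n-A_0=\sum_kE_k',\qquad F'(x_n)-A_n=\sum_kE_k''. \tag{14}$$

In case (ii), $|E_k'v|+|E_k''v|=|E_kv|$. In case (iii),

$$|E_k'v|+|E_k''v|\le\sum_{i,j}|(E_k)_{ij}|\,|v_j|\le|E_k|\,|v|.$$

Hence (6) holds. Condition (7) holds with equality. Since $g_n\to0$ and $Fx_n\to Fx^*$, every component of $Fx^*$ vanishes. ∎

Case (ii) includes the procedure that linearizes one equation anew at each step and keeps the other linearizations, provided every equation is treated infinitely often. Indeed, the linearizations that are kept vanish at $x_n$. The delays need not be bounded.

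Case (i) with $N=1$ is the convergence assertion of [8, Theorem 3.1]. The two a posteriori estimates of that theorem follow from (9) and (10) on inserting the inequalities (24), (17) and (10) of [8].

There is one reservation. We use $x_{-1}$ only through $A_0$, whereas the wording of [8] also permits it in later pairs. Some such restriction is necessary. Take $Fx=x/2-1/8$, $\delta F(x,y)=(1+x-y)/2$, $x_0=0$ and $x_{-1}=-1$. Then (H) and (2) hold with $a=1/2$, $b=1/8$, $c=1$, but $\delta F(x_{-1},x_0)=0$ and $Fx_1\ne0$.

Suppose next that $X=\mathbb R^N$ has the $\ell^p$ norm and that the columns of $A_n$ are taken from $\mathcal C_n$. Then (14) holds with $E_k'=E_kS_k$, where $S_k$ is a coordinate projection. Since $|S_kv|+|v-S_kv|\le2^{1-1/p}|v|$, Theorem 3.1 applies with $\kappa=2^{1-1/p}$. For $p=2$ and $c=0$ it gives convergence when $h\le0.384$.

The following proposition shows that (2) suffices only for $p=1$. It also shows that, for $1<p\le2$, the range $\kappa ac<1$ which (5) allows as $b\to0$ is exact.

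**3.3. Proposition.** *Let $X=Y=\mathbb R^2$ with the $\ell^p$ norm. Consider (1) with the columns of $A_n$ taken from $\mathcal C_n$.*

*(i) If $1<p<\infty$ and $ac\ge2^{-\min(1/p,\,1-1/p)}$, then for every $b>0$ there are a linear $F$ satisfying (H) and a schedule whose iterates have period four.*

*(ii) If $p=\infty$, there are an $F$ satisfying the hypotheses of Corollary 3.2 with $a=b=1/2$, $c=0$, and a schedule whose iterates leave $D$.*

*Proof.* (i) The matrix $M=\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix}$ has norms $1,\ 2^{-1/2},\ 1$ for $p=1,2,\infty$, over the complex as well as the real field. By the Riesz–Thorin theorem, $|M|\le2^{-\min(1/p,1-1/p)}\le ac$.

Let $F=I-M$, $x_0=(b,b)$ and $|x_0-x_{-1}|=c$. Put $\delta F(x_0,x_{-1})=A_0=I$, and $\delta F=I-M$ at all other pairs. Then (H) holds and $x_1=(0,b)$.

For odd $n$ take the first column from $F'(x_0)$ and the second from $A_0$. Such a step sends $(0,t)$ to $(-t,0)$. For even $n\ge2$ do the opposite, which sends $(t,0)$ to $(0,t)$.

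(ii) Let $\xi_0=0$ and $\xi_{n+1}=\xi_n+(1-\xi_n)^2/2$. By induction, $1-\xi_n\ge1/(n+1)$. Fix $m\ge1$ and put $\theta=\xi_m+1-2^{-m}$. On $D=U(0,2)$ define

$$F(\xi,\eta)=\Bigl(-\tfrac12(1-\xi)^2,\ -\tfrac12(1-\eta)^2+\tfrac14\max(\xi+\eta-\theta,0)^2\Bigr).$$

The second component is $C^1$. On the two sides of the line $\xi+\eta=\theta$ its Hessians are $\operatorname{diag}(0,-1)$ and $\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Both have norm $1$ from $\ell^\infty$ to $\ell^1$, so $F'$ is $1$-Lipschitz. The hypotheses hold with $x_{-1}=x_0=0$ and with $\delta F$ the mean of $F'$.

Keep the first column of $A_0$ throughout, and renew the second at the steps $1,\dots,m$ only. Then $x_n=(\xi_n,1-2^{-n})$ for $n\le m+1$, and $A_{m+1}=\operatorname{diag}(1,2^{-m})$. The second coordinate of $x_{m+2}$ is at most

$$1-2^{m-2}(\xi_{m+1}-\xi_m)^2\le1-2^{m-4}(m+1)^{-4}.$$

This is less than $-2$ for large $m$. ∎

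## 4. Convergence in Hilbert spaces

In this section $X$ is a Hilbert space and the procedure is (1). The two theorems use the hypothesis

$$\text{(H) holds},\qquad ac+2\sqrt{ab}<1,\qquad U(x_1,2r_1)\subset D^\circ. \tag{15}$$

By Corollary 3.2, the sequence $y_1=x_1$, $y_{n+1}=y_n-T_0Fy_n$ has total length at most $r_1$ and converges to a root, which we call $x^*$.

In the proofs we replace $F$ by $T_0F$ and multiply the norm of $X$ by $2a$. This does not change the procedures. Thus $Y=X$, $A_0=I$, $a=1/2$ and $b=h$. We write

$$\gamma=ac,\qquad\mu=1-\sqrt\Delta,\qquad\varepsilon=2ar_1=\mu-\gamma-h=\tfrac12(\mu^2-\gamma^2),$$

and $z_n=x_n-x^*$, $e_n=|z_n|$. Then $e_1\le\varepsilon$, and $|I-F'(x)|\le\mu<1$ on $U(x_1,\varepsilon)$.

The first theorem recovers the strict form of (2) in the Euclidean norm, outside an event of small probability.

**4.1. Theorem.** *Assume (15), with $X$ the Euclidean space $\mathbb R^N$. Let $J_1,J_2,\dots$ be random subsets of $\{1,\dots,N\}$, not necessarily independent, such that $\operatorname{Prob}(j\in J_n)\le q$ for all $j$ and $n$. Let $A_n$ arise from $A_{n-1}$ by replacing the columns with indices in $J_n$ by those of $F'(x_n)$.*

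*Then, with probability at least $1-Cq$, the procedure (1) is well defined and converges to $x^*$. The constant $C$ depends only on $ab$ and $ac$.*

*Proof.* Fix $\lambda$ with $\mu<\lambda<\min(1,\mu+\varepsilon)$, and put $\nu=1-\lambda^2$. Choose $\eta>0$ so small that

$$\mu+\eta+\frac{4\eta}{\sqrt\nu\,(1-\sqrt\lambda)}\le\lambda,\qquad\frac{5\eta}{\sqrt\nu}\le\nu(\lambda-\lambda^2). \tag{16}$$

Suppose that $x_1,\dots,x_n$ are defined and $L_n\le\lambda$. These points then lie in $U(x_1,2\varepsilon)$. Put $E_0=F'(x_0)-I$ and $E_k=F'(x_k)-F'(x_{k-1})$. We have $|E_k|\le d_k$, where $d_0=\gamma$, $d_1=h$, and $d_k=|s_{k-1}|$ for $k\ge2$. Note that $d_0+\dots+d_n=L_n$.

Let $J_0=\emptyset$, let $S_{kn}$ project onto the coordinates in $J_k\cup\dots\cup J_n$, and let $Q_{kn}=I-S_{kn}$. Then

$$A_n=I+\sum_{k=0}^nE_kS_{kn},\qquad F'(x_n)-A_n=\sum_{k=0}^nE_kQ_{kn}. \tag{17}$$

In particular $|(A_n-I)v|\le\lambda|S_{0n}v|$. Hence $|A_n^{-1}|\le1/(1-\lambda)$, and $x_{n+1}$ is defined.

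We first show that every choice of the sets $J_n$ leads to convergence, once for some $m\ge2$

$$L_m\le\mu+\eta,\qquad e_{m-1}\le2\eta,\qquad e_m\le2\eta. \tag{18}$$

For $n\ge2$ define

$$w_n=\lambda\sum_{k=0}^{n-1}d_k|Q_{k,n-1}z_n|^2,\qquad V_n=\nu e_n^2+w_n .$$

If $L_{n-1}\le\lambda$, then $w_n\le\lambda^2e_n^2$. Therefore $\nu e_n^2\le V_n\le e_n^2$ and $w_n\le\lambda^2V_n$.

By (1), (4) and (17),

$$-z_{n+1}=\sum_{k=0}^nE_k(S_{kn}z_{n+1}+Q_{kn}z_n)+R_n,\qquad|R_n|\le e_n^2/2 .$$

Suppose that $L_n+e_n/2\le\lambda$. The Cauchy–Schwarz inequality with the weights $d_0,\dots,d_n,e_n/2$ gives

$$e_{n+1}^2\le\lambda\sum_{k=0}^nd_k\bigl(e_{n+1}^2-|Q_{kn}z_{n+1}|^2+|Q_{kn}z_n|^2\bigr)+e_n^3/2 .$$

Since $|Q_{kn}v|\le|Q_{k,n-1}v|$ for $k<n$, we deduce

$$V_{n+1}\le w_n+(d_n+e_n/2)e_n^2\le\Bigl(\lambda^2+\frac{d_n+e_n/2}{\nu}\Bigr)V_n. \tag{19}$$

Under (18) we have $V_m\le4\eta^2$. Assume that $V_k\le4\eta^2\lambda^{k-m}$ for $m\le k\le n$, so that $e_k\le2\eta\nu^{-1/2}\lambda^{(k-m)/2}$. From $|s_k|\le e_k+e_{k+1}$ and (16) we get

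$$L_n+e_n/2\le L_m+2\sum_{k=m}^ne_k\le\lambda,\qquad d_n+e_n/2\le\nu(\lambda-\lambda^2).$$

Now (19) gives $V_{n+1}\le\lambda V_n$. Thus (18) implies that the procedure continues indefinitely and that $e_n\to0$.

It remains to estimate the probability of (18). The mapping $I-F$ is a $\mu$-contraction on $U(x_1,\varepsilon)$, so $|y_n-x^*|\le\mu^{n-1}\varepsilon$. Fix $m\ge2$ with $\mu^{m-2}\varepsilon\le\eta$, and put

$$K=\frac3{1-\lambda},\qquad\rho=\eta K^{-m}.$$

The vectors $\bar s_n=y_{n+1}-y_n$ are not random, and $\sum_{n\ge1}|\bar s_n|^2\le\varepsilon^2\le1$. Hence $\sum_{n=1}^{m-1}|S_{0m}\bar s_n|^2$ has expectation at most $mq$. By Markov's inequality, outside an event of probability at most $mq/\rho^2$ we have

$$|S_{0m}\bar s_n|\le\rho,\qquad1\le n<m. \tag{20}$$

Assume (20) and put $\phi_n=\sum_{k=1}^{n-1}|s_k-\bar s_k|$. Then $|x_n-y_n|\le\phi_n$ and $L_n\le\mu+\phi_n$. If $n<m$ and $\phi_n\le\eta$, then $L_n\le\lambda$, and $|F'|\le2$ on $[x_n,y_n]$. From the identity

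$$A_n(s_n-\bar s_n)=Fy_n-Fx_n-(A_n-I)\bar s_n$$

we obtain $|s_n-\bar s_n|\le(2\phi_n+\rho)/(1-\lambda)$. Hence $\phi_{n+1}+\rho\le K(\phi_n+\rho)$. As $\phi_1=0$, it follows by induction that $\phi_n\le K^{n-1}\rho\le\eta$ for $n\le m$. This implies (18), and the theorem holds with $C=m/\rho^2$. ∎

One uniformly chosen column per step gives the random Broyden method with coordinate directions of [10], and $q=1/N$. Theorem 4.3 of [10] gives superlinear rates for that method, which we do not study. It assumes, however, that $x_0$ lies within a distance of order $N^{-1/2}$ of a root.

Theorem 4.1 also applies to the cyclic renewal of one column per step, started at a random column. Thus the cyclic method converges for all but at most $C$ of the $N$ starting columns. Our constant $C$ is very large when $\Delta$ is small, and we do not know whether the exceptional event can be dispensed with.

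We turn to projections which need not commute and may be chosen in the least favorable way. The comparison with $F'(x^*)$ and the use of the Pythagorean identity for an update come from the local theory of Broyden, Dennis and Moré [3]. The additional point is that a few projections can move $A_n$ far from $A_0$ only by reducing its error. This is expressed by (21) below.

**4.2. Theorem.** *Assume (15) and $\Delta\ge0.4489$. For each $n\ge1$, let $A_n$ either belong to $\mathcal W_n$ or be given by (3) with an arbitrary orthogonal projection $P_n$. Then (1) is well defined and converges to $x^*$. More precisely, $|x_n-x^*|\le r_1t_n/t_1$, where*

$$(t_1,\dots,t_5)=(0.055,\ 0.0215,\ 0.009,\ 0.0042,\ 0.0022),\qquad t_{n+1}=0.994\,t_n\quad(n\ge5).$$

*Proof.* We have $\mu\le0.33$ and $\varepsilon\le\mu^2/2<t_1$. Put $\omega=\varepsilon/t_1<1$ and

$$\tau_k=\tfrac12(t_{k-1}+t_k),\qquad\Sigma_n=\sum_{k=2}^n\tau_k,\qquad\beta_n^2=\mu^2+\sum_{k=2}^n\tau_k^2 .$$

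Here $\tau_2^2+\dots+\tau_5^2<0.00175$ and $\sum_{k\ge6}\tau_k^2\le t_5^2/(1-0.994^2)<0.00041$. Hence $\beta_n^2<0.11106<1/9$.

Suppose that $x_1,\dots,x_n$ are defined and that $e_k\le\omega t_k$ for $1\le k\le n$. This is true for $n=1$. Since $\omega t_k\le\varepsilon$, these points lie in $U(x_1,2\varepsilon)$, and $A_1,\dots,A_n$ are defined.

Fix a unit vector $\xi$ and put $v_k=(A_k-F'(x^*))^*\xi$, so that $|v_0|\le\mu$. We claim that for each $k=1,\dots,n$ there is $\theta_k\ge0$ with

$$|v_k|^2+\theta_k^2\le\beta_k^2,\qquad|v_0-v_k|\le\sqrt k\,\theta_k+\Sigma_k. \tag{21}$$

We argue by induction on $k$ and distinguish three cases.

1°. Let $A_k\in\mathcal W_k$. If $A_k=I$, take $\theta_k=0$. Otherwise $A_k=\delta F(x_i,x_j)$. Put $\alpha_0=\gamma$, $\alpha_1=\gamma+h$, and $\alpha_l=\mu$ for $l\ge2$. We have $\alpha_l+e_l\le\mu$ for $l=0,1$, and $e_l\le\tau_l$ for $2\le l\le k$. Therefore

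$$\alpha_l^2+e_l^2\le\beta_k^2,\qquad\gamma+|x_l-x_0|\le\alpha_l+\Sigma_k,\qquad0\le l\le k .$$

By (H), $|v_k|\le(e_i+e_j)/2$ and $|v_0-v_k|\le|I-A_k|\le(\alpha_i+\alpha_j)/2+\Sigma_k$. Since a disc is convex, (21) holds with $\theta_k=(\alpha_i+\alpha_j)/2$.

2°. Let $k=1$ and let $A_1$ be given by (3). Put $\zeta=(B_1-F'(x^*))^*\xi$. The estimates of 1°, applied to $B_1\in\mathcal W_1$, give $|\zeta|+|v_0-\zeta|\le\mu$. We have $v_1=\zeta+(I-P_1)(v_0-\zeta)$. Take $\theta_1=|P_1(v_0-\zeta)|=|v_0-v_1|$. The triangle inequality in the Hilbert space $X\times X$ yields

$$(|v_1|^2+\theta_1^2)^{1/2}\le|\zeta|+|v_0-\zeta|\le\mu .$$

3°. Let $k\ge2$ and let $A_k$ be given by (3). Then $v_k=(I-P_k)v_{k-1}+P_k\zeta$, where $\zeta=(B_k-F'(x^*))^*\xi$ and $|\zeta|\le\tau_k$. Consequently

$$|v_k|^2\le|v_{k-1}|^2-|P_kv_{k-1}|^2+\tau_k^2,\qquad|v_k-v_{k-1}|\le|P_kv_{k-1}|+\tau_k .$$

Take $\theta_k^2=\theta_{k-1}^2+|P_kv_{k-1}|^2$. Then $\sqrt{k-1}\,\theta_{k-1}+|P_kv_{k-1}|\le\sqrt k\,\theta_k$, and (21) follows.

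As $\xi$ was arbitrary, (21) gives $|A_n-F'(x^*)|\le1/3$ and $|I-A_n|\le0.33+1/3<1$. Thus $x_{n+1}$ is defined. By (1) and (4),

$$A_nz_{n+1}=(A_n-F'(x^*))z_n+R_n,\qquad|R_n|\le e_n^2/2 .$$

If $z_{n+1}\ne0$, take the inner product with $\xi=z_{n+1}/e_{n+1}$. This gives

$$(1-|v_0-v_n|)\,e_{n+1}\le\omega\,(|v_n|t_n+t_n^2/2).$$

To conclude that $e_{n+1}\le\omega t_{n+1}$, it is enough to verify

$$|v_0-v_n|\,t_{n+1}+|v_n|\,t_n+t_n^2/2\le t_{n+1}. \tag{22}$$

By (21) and the Cauchy–Schwarz inequality, the left side is at most

$$\tfrac13\,(t_n^2+nt_{n+1}^2)^{1/2}+\Sigma_nt_{n+1}+t_n^2/2. \tag{23}$$

The first four cases are as follows.

| $n$ | $\Sigma_n$ | upper bound for (23) | $t_{n+1}$ |
|---|---|---|---|
| 1 | 0 | 0.02120 | 0.0215 |
| 2 | 0.03825 | 0.00891 | 0.0090 |
| 3 | 0.05350 | 0.00413 | 0.0042 |
| 4 | 0.06010 | 0.00217 | 0.0022 |

For $n\ge5$ the left side of (22), divided by $t_n$, is at most

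$$0.994\,(0.33+\tfrac13)+\tfrac13+0.0011<0.994 .$$

This completes the induction. ∎

The number $0.4489$ cannot be lowered below $4/9=0.4444\ldots$, even in dimension two. The example uses the familiar fact that many successive projections can reverse a vector with little loss of length.

**4.3. Proposition.** *Let $a,b>0$ and $c\ge0$ satisfy $ac<1$ and $\Delta<4/9$. There are a quadratic mapping $F$ of the Euclidean plane satisfying (H), and orthogonal projections $P_n$ of rank one, such that the procedure (1), (3) with $B_n=F'(x_n)$ is well defined and does not converge.*

*Proof.* Hypothesis (H) is preserved when $b$ and $c$ increase. After decreasing them, we may therefore assume that $1/3<\mu<3/8$. In the normalization $a=1/2$, take

$$F(\xi,\eta)=\bigl((1-\gamma)\xi-h-\xi^2/2,\ \eta\bigr),\qquad x_0=0,\qquad x_{-1}=(-2\gamma,0),$$

and let $\delta F$ be the mean of $F'$. Then $A_0=I$, (H) holds, and $(\mu-\gamma,0)$ is a root.

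The second row of every $A_n$ is $(0,1)$, so the iterates have the form $x_n=(\mu-\gamma+\zeta_n,0)$. Write the first row of $A_n$ as $(1-\mu,0)+v_n$, and let $\omega_n$ be the first coordinate of $v_n$. With $u_0=(1,0)$ we have $v_0=\mu u_0$ and

$$v_n=(I-P_n)v_{n-1}-\zeta_nP_nu_0,\qquad\zeta_{n+1}=\zeta_n\,\frac{\omega_n+\zeta_n/2}{1-\mu+\omega_n}. \tag{24}$$

Since $\mu>1/3$, there is an odd $m\ge3$ with $\mu\cos^m(\pi/m)>(1-\mu)/2$. Let $u_k$ be the unit vector at angle $k\pi/m$. Let $I-P_n$ project onto the line through $u_k$ when $n=n_0+k$ with $1\le k\le m$, and onto the line through $u_0$ for all other $n$.

For $n\le n_0$ we have $v_n=v_0$ and $\zeta_{n+1}=\zeta_n(\mu+\zeta_n/2)$, where $-\mu\le\zeta_0<0$. Hence $\zeta_{n_0}\ne0$, and $\zeta_{n_0}\to0$ as $n_0\to\infty$. By (24) and induction on $k\le m$,

$$\zeta_{n_0+k}\to0,\qquad v_{n_0+k}\to\mu\cos^k(\pi/m)\,u_k\qquad(n_0\to\infty).$$

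The first coordinates of these limits are at least $-\mu>-(1-\mu)$. They are also nonzero, because $m$ is odd. For large $n_0$, therefore, all the matrices up to $A_{n_0+m}$ are invertible, and $\zeta_{n_0+m}$ is nonzero and as small as we wish.

From the index $n_0+m$ on, $\omega_n$ has a constant value $-\omega$. For large $n_0$ it satisfies $(1-\mu)/2<\omega<\mu$, so that

$$\lambda=\frac{\omega}{1-\mu-\omega}\in(1,\,3/2).$$

The numbers $\psi_n=\zeta_n/(2\omega)$ then obey

$$\psi_{n+1}=-\lambda\psi_n(1-\psi_n).$$

This mapping sends $[-3/8,1)\setminus\{0\}$ into itself, and $\psi_{n_0+m}$ lies in that set. Its only fixed point in $[-3/8,1]$ is $0$, which is repelling and is never reached. Hence $(\psi_n)$ does not converge, and neither does $(x_n)$. ∎

Theorem 4.2 and Proposition 4.3 concern the class (3) as a whole, and a particular rule for choosing $P_n$ may allow a weaker condition. The exact threshold for the class, between $4/9$ and $0.4489$, is not determined here.

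## REFERENCES

1. ARGYROS, I.K. and GEORGE, S.: Kantorovich-like convergence theorems for Newton's method using restricted convergence domains, Numer. Funct. Anal. Optim., 40 (2019), 303–318.
2. ARGYROS, I.K. and HILOUT, S.: Weaker convergence conditions for the secant method, Appl. Math., 59 (2014), 265–284.
3. BROYDEN, C.G., DENNIS, J.E. and MORÉ, J.J.: On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl., 12 (1973), 223–245.
4. DENNIS, J.E.: Toward a unified convergence theory for Newton-like methods, in Nonlinear Functional Analysis and Applications, L.B. Rall, Ed., Academic Press, New York, 1971, 425–472.
5. DENNIS, J.E.: On the convergence of Broyden's method for nonlinear systems of equations, Math. Comp., 25 (1971), 559–567.
6. MIEL, G.J.: Unified error analysis for Newton-type methods, Numer. Math., 33 (1979), 391–396.
7. POLAK, E.: A globally converging secant method with applications to boundary value problems, SIAM J. Numer. Anal., 11 (1974), 529–537.
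8. POTRA, F.-A.: On the convergence of a class of Newton-like methods, preprint, INCREST, Bucharest, March 1982.
9. YAMAMOTO, T.: A convergence theorem for Newton-like methods in Banach spaces, Numer. Math., 51 (1987), 545–557.
10. YE, H., LIN, D. and ZHANG, Z.: Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations, arXiv:2110.08572, 2021.
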